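# The price of an unknown mean in the detection of two-component mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is drawn from a known density with an unknown location, and one has to decide whether a given proportion $\varepsilon\le 1/2$ of it has been moved by a given amount. Suppose that about $N$ observations suffice when the location is known. We find how many are needed when it is not, in the worst case over the densities whose total variation times interquartile range is at most $R$. For $R$ and $\varepsilon N$ above absolute constants, the answer is of order
$$N\sqrt{\log(RN)}+\varepsilon N\log R+\varepsilon^2N^2 .$$
The last term is the loss found by Laurent, Marteau and Maugis-Rabusseau for dense Gaussian mixtures. The first shows that sparse mixtures can cost a factor $\sqrt{\log N}$, and no more when $R$ is bounded. Without a regularity assumption, the sparse detection boundary itself can move. We construct a smooth even density with Gaussian tail probabilities for which every mixture on the usual sparse scale is detectable when the mean is known, whereas Ingster's boundary holds when it is unknown.

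## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. real random variables and let $\phi$ be a known density. For a function $\psi$, write $\psi_t=\psi(\cdot-t)$. Given $\varepsilon\in(0,1/2]$ and $\tau>0$, set
$$K\psi=(1-\varepsilon)\psi+\varepsilon\psi_\tau,\qquad f=K\phi .$$
We study the problem of testing whether the density of the sample belongs to
$$\mathcal F_0=\{\phi_\mu;\ \mu\in\mathbb R\}\qquad\text{or to}\qquad \mathcal F_1=\{f_\mu;\ \mu\in\mathbb R\}.\tag{1.1}$$
Negative shifts reduce to this case by reflection. We call $\mu$ the mean, although no moment is assumed.

The problem with known $\mu$ is well understood. The Gaussian case goes back to Ingster [12] and Donoho and Jin [9]; see also [5]. General sparse mixtures with a simple null hypothesis are treated in [6, 13], and unknown symmetric densities with a known centre in [1].

Laurent, Marteau and Maugis-Rabusseau [14] considered an unknown $\mu$ and proposed a test based on spacings of the order statistics. For the standard Gaussian density $\phi_G$ and $\varepsilon=n^{-\delta}$, they found two different behaviours.

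- In the *dense regime*, $0<\delta\le1/2$ and $\tau=n^{-r}$. The detection boundary moves from $r=1/2-\delta$ to $r=1/4-\delta/2$ when the mean becomes unknown.
- In the *sparse regime*, $1/2<\delta<1$ and $\tau=\sqrt{2r\log n}$ with $0<r<1$. The boundary remains Ingster's curve
$$r^*(\delta)=\begin{cases}\delta-1/2,& 1/2<\delta\le3/4,\\ (1-\sqrt{1-\delta})^2,&3/4<\delta<1.\end{cases}$$

They also showed that the sparse boundary is unchanged for the Laplace density. We ask how far these conclusions extend. Can another density lose more than the Gaussian in the dense regime? Is the unknown mean always harmless in the sparse regime?

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. With a known mean, the sample size needed for level $\alpha$ and second kind error $\beta$ is of order
$$N(\phi,\varepsilon,\tau)=1/H^2(\phi,f).$$
Let $N^\star(\phi,\varepsilon,\tau)$ be the smallest $n$ for which a possibly randomized test achieves these errors uniformly in (1.1). In both problems the test may depend on $(\varepsilon,\tau)$, so the comparison isolates the effect of the mean. Our lower bounds hold a fortiori when $(\varepsilon,\tau)$ is unknown. Our general upper bound does not address adaptation to these parameters.

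Let $V(\phi)$ be the total variation of the function $\phi$, let $W$ be its interquartile range, and set $R(\phi)=V(\phi)W$. This quantity is scale invariant and at least $1$. We prove that, for $R$ and $\varepsilon N$ above absolute constants,
$$\sup_{\phi,\tau:\ R(\phi)\le R,\ N(\phi,\varepsilon,\tau)\le N}N^\star(\phi,\varepsilon,\tau)\ \asymp\ N\Big(\sqrt{\log(RN)}+\varepsilon\log R+\varepsilon^2N\Big),\tag{1.2}$$
with constants depending only on $(\alpha,\beta)$. The lower bound uses even densities. The upper bound needs neither symmetry nor a shape constraint, and comes from an inequality valid for every density. We also construct one fixed density for which the unknown mean changes the sparse boundary at every $\delta\in(1/2,1)$.

Two lines of work are close to the upper bound. Inverse inequalities bound the distance between mixtures from below, for a fixed smooth density and bounded shifts [7, 10, 11]. They have constants depending on $\phi$ and do not reach the sparse regime. The theory of Le Cam and Birgé [3, 15] turns a Hellinger separation into a test at the cost of a metric entropy factor. Even with the right separation, it would give $\log N$ in place of $\sqrt{\log N}$ in (1.2).

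For the lower bounds, the closest work is that of Compton and Valiant [8, Theorem 1.7]. They show that a density with many random holes, chosen as a function of $n$, can be much harder to locate than two-point bounds suggest. Our constructions use the same idea of hiding holes, with an explicit pattern.

Section 2 describes the test behind the upper bound. Section 3 contains the two halves of (1.2), and Section 4 the example with Gaussian tails. The proofs are in Section 5, and three lemmas are deferred to the Appendix.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, unless a dependence is displayed. The total variation distance is written $\mathrm{TV}$. We use freely the convexity and subadditivity of $H^2$ on nonnegative functions, and the inequalities
$$\mathrm{TV}(p^{\otimes n},q^{\otimes n})\le\sqrt n\,H(p,q),\qquad H^2(p,q)\le\int\frac{(p-q)^2}{p+q}\le\|p-q\|_1 .$$

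## 2. The testing procedure

### 2.1. A test based on a recontaminated sample

Adding an independent variable $\tau\,\mathrm{Bin}(j,\varepsilon)$ to each observation turns the pair $(\phi,f)$ into $(K^j\phi,K^{j+1}\phi)$. This does not require knowing $\mu$. We therefore build a statistic that separates the translates of $\phi$ from those of $K^m\phi$ and has a small variance under every product law. Such a statistic must also separate two consecutive members of the chain.

Fix an integer $m\ge1$ and a number $\eta$ such that
$$0<\eta\le\eta_m:=\inf_{h\in\mathbb R}H(K^m\phi,\phi_h).$$
Set $g=K^m\phi$, $\Lambda=n\eta^2$ and $b=\Lambda/1000$. For $h,h'\in\mathbb R$ and $x\in\mathbb R^n$, define
$$T_{h,h'}=\frac{g_{h'}-\phi_h}{g_{h'}+\phi_h},\qquad U_{h,h'}(x)=\Pi\left(\frac{\sum_iT_{h,h'}(x_i)}{\Lambda+\sum_iT_{h,h'}(x_i)^2}\right),$$
where $0/0=0$ and $\Pi$ is the projection onto $[-1,1]$. With $\pi_a(dh)=(2W)^{-1}e^{-|h-a|/W}dh$, let
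$$Z_a(x)=-\frac1b\log\int\left(\int e^{bU_{h,h'}(x)}\,\pi_a(dh')\right)^{-1}\pi_a(dh).$$
This is a smoothed version of $\inf_h\sup_{h'}U_{h,h'}$. Combining robust pairwise tests in this way is in the spirit of [2, 3].

Let $z_j$ be the expectation of $Z_0$ for an $n$-sample from $K^j\phi$, and choose $j\in\{0,\dots,m-1\}$ maximizing $z_{j+1}-z_j$. Set $Y_i=X_i+\tau B_i$, with independent $B_i\sim\mathrm{Bin}(j,\varepsilon)$. Let $\hat a=X_{(\lceil n/3\rceil)}-x_{1/4}$, where $x_{1/4}$ and $x_{3/4}=x_{1/4}+W$ are the quartiles of $\phi$. The test rejects $\mathcal F_0$ when
$$Z_{\hat a}(Y)>(z_j+z_{j+1})/2.\tag{2.1}$$

### 2.2. First and second kind errors

For $u>0$, define
$$h(u)=\sup\{h\le W:\ H^2(\phi,\phi_t)\le u\text{ for all }|t|\le h\},\qquad D(u)=\log\frac{eW}{h(u)} .$$
Translation is continuous in $L^2$, so $1\le D(u)<\infty$ for every density. Since $H^2(\phi,\phi_t)\le V(\phi)|t|$, we also have
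$$D(u)\le\log\big(eR(\phi)/u\big)\qquad\text{for }u\le1.\tag{2.2}$$

**Proposition 2.1.** *There is a constant $C(\alpha,\beta)$ such that the test (2.1) has level $\alpha$ on $\mathcal F_0$ and second kind error at most $\beta$ on $\mathcal F_1$ whenever*
$$n\ge C(\alpha,\beta)\,\frac{m^2+D(\eta^2/100)}{\eta^2}.$$

For $m=1$, this is a bound of Le Cam–Birgé type. The gain for larger $m$ comes from the fact that $m^2$ is added to the entropy $D$ instead of multiplying it.

## 3. The worst-case price of an unknown mean

### 3.1. Lower bound

**Theorem 3.1.** *There are an absolute constant $R_0$ and a constant $c(\alpha,\beta)>0$ with the following property. For all $\varepsilon\in(0,1/2]$, $R\ge R_0$ and $N\ge160/\varepsilon$, there exist an even density $\phi$ and $\tau>0$ such that $R(\phi)\le R$, $N(\phi,\varepsilon,\tau)\le N$ and*
$$N^\star(\phi,\varepsilon,\tau)\ge c(\alpha,\beta)\,N\Big(\sqrt{\log(RN)}+\varepsilon\log R+\varepsilon^2N\Big).$$

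The third term is the Gaussian lower bound of [14, Theorem 3.1]. The first two come from densities with narrow holes, which depend on $(\varepsilon,R,N)$. When $\mu$ is known, one observation in a hole reveals the mixture. When $\mu$ is unknown, the sample is too small to show where the holes are.

### 3.2. Upper bound

**Theorem 3.2.** *There are absolute constants $c,c_0>0$ and a constant $C(\alpha,\beta)$ such that the following holds for every density $\phi$, every $\varepsilon\in(0,1/2]$ and every $\tau>0$. With $N=N(\phi,\varepsilon,\tau)$ and $D=D(c_0/N)$,*
$$\inf_{h}H^2(f,\phi_h)\ge\frac{c}{N+\varepsilon^2N^2}\tag{3.1}$$
*and*
$$N^\star(\phi,\varepsilon,\tau)\le C(\alpha,\beta)\,N\big(\sqrt D+\varepsilon D+\varepsilon^2N\big).\tag{3.2}$$

**Comments.** By (2.2) and the inequality $\varepsilon\log N\le1+\varepsilon^2N$, Theorems 3.1 and 3.2 together prove (1.2).

Suppose that $R$ is bounded. If $\varepsilon^2N\ge\sqrt{\log N}$, the Gaussian density is least favourable up to a constant. If $\varepsilon^2N\le1$, the worst-case price is a factor of exact order $\sqrt{\log N}$. In this second case, (3.1) shows that every single translate of $\phi$ can be distinguished from $f$ with $O(N)$ observations. A two-point argument therefore cannot reveal the loss.

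### 3.3. An asymptotic study

**Corollary 3.1.** *Let $\phi$ be a fixed density with $H^2(\phi,\phi_t)=O(|t|^s)$ for some $s>0$, for instance a density of bounded variation. Let $\varepsilon=n^{-\delta}$ with $0<\delta<1$, and let $\tau=\tau_n$ satisfy $H^2(\phi,f)\ge n^{-\kappa}$. If*
$$\kappa<\min(1,\ \delta+1/2),$$
*then $N^\star(\phi,\varepsilon,\tau)\le n$ for $n$ large enough.*

Indeed, $D=O(\log n)$, and (3.2) gives $N^\star=O(n^\kappa\log n+n^{2\kappa-2\delta})$.

With a known mean, the corresponding condition is $\kappa<1$. For $\delta\ge1/2$, the unknown mean thus costs no power of $n$ for any of these densities. For dense Gaussian mixtures, $H^2(\phi,f)\asymp n^{-2\delta-2r}$, and we recover the condition $r<1/4-\delta/2$ of [14].

## 4. Sparse mixtures with Gaussian tails

The regularity assumption in Corollary 3.1 cannot be removed, even for smooth densities with light tails.

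We recall the test $\Psi_\alpha$ of [14]. It rejects when $X_{(n-k+1)}-X_{(k)}$ exceeds its null $(1-\alpha_n)$-quantile $q_{\alpha_n,k}$ for some power of two $k\le n/2$. The number $\alpha_n\ge\alpha/\log_2n$ is calibrated so that the level is $\alpha$. Let $\Phi$ and $\Phi_G$ be the distribution functions of $\phi$ and $\phi_G$.

**Theorem 4.1.** *There exists an even, positive, $C^\infty$ density $\phi\le2\phi_G$, with $|\Phi(x)-\Phi_G(x)|\le e^{-|x|^3}$ for all $x$, that has the following properties. Let $\varepsilon=n^{-\delta}$ and $\tau=\sqrt{2r\log n}$, with $1/2<\delta<1$ and $0<r<1$.*

1. *If $\mu$ is known, one sequence of tests has both errors tending to $0$ for every such $(\delta,r)$.*
2. *If $\mu$ is unknown and $r<r^*(\delta)$, the sum of the two maximal errors of any test is at least $1-o(1)$.*
3. *If $r>r^*(\delta)$, the power of $\Psi_\alpha$ tends to $1$, uniformly in $\mu$.*

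In [14], sparse optimality is deduced from the lower bounds for a known mean. For this density those bounds are empty on the whole scale considered. The spacing test nevertheless attains the detection boundary, which here is entirely due to the unknown mean.

## 5. Proofs

### 5.1. A preliminary result

Fix $\lambda\in(0,1/4]$ and $t>0$. For a density $\psi$, set
$$v_\psi=\frac{\psi+\psi_t}2,\qquad w_\psi=(1-\lambda)\psi+\lambda\psi_t,\qquad \Theta(\psi)=\int v_\psi\log\frac{v_\psi}{w_\psi}.$$
The functional $\Theta$ is convex and translation invariant. We show that mixing decreases it by an amount that no small Hellinger perturbation can produce.

Write $v,w$ for $v_\phi,w_\phi$. Let $\varrho=v/w\in[1/2,1/(2\lambda)]$, with $\varrho=1$ where $w=0$, and let $s=\sqrt\varrho-1$. A superscript $+$ denotes evaluation at $x+t$. Define
$$\mathcal E=\int\phi\,(s^+-s)^2,\qquad \Gamma=\int ws^4,\qquad \theta(t)=H^2(\phi,\phi_t).$$

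**Proposition 5.1.** *Let $G$ and $\nu$ be finitely supported probability measures such that $G\ge\kappa\,\nu*((1-\lambda)\delta_0+\lambda\delta_t)$ for some $\kappa\in(0,1]$. Then*
$$\inf_hH(G*\phi,\phi_h)\ge c\,\kappa\lambda\sqrt{\mathcal E}.$$

*Proof.* We first bound the decrease of $\Theta$. Let $\psi=(1-\lambda)\phi+\lambda\phi_t$, $a_1=(1-\lambda)w$ and $a_2=\lambda w_t$. Then $w_\psi=a_1+a_2$, and $\bar\varrho:=v_\psi/w_\psi$ is the average of $\varrho$ and $\varrho_t$ with weights $a_1$ and $a_2$.

The function $d(x,y)=x\log(x/y)-x+y$ satisfies $d(x,y)\ge(\sqrt x-\sqrt y)^2$. Both weights are at least $\frac34\lambda\phi_t$. Hence
$$\Theta(\phi)-\Theta(\psi)=\int\big[a_1d(\varrho,\bar\varrho)+a_2d(\varrho_t,\bar\varrho)\big]\ge\frac38\lambda\int\phi_t(\sqrt\varrho-\sqrt{\varrho_t})^2=\frac38\lambda\mathcal E .$$
By convexity and translation invariance,
$$\Theta(G*\phi)\le\kappa\Theta(\psi)+(1-\kappa)\Theta(\phi)\le\Theta(\phi)-\tfrac38\kappa\lambda\mathcal E.\tag{5.1}$$

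Next we bound $\Theta$ from below by its tangent at $\phi$. For any density $p$,
$$v_p\log(v_p/w_p)\ge v_p\log\varrho+v_p-\varrho w_p,$$
with equality for $p=\phi$. Integrating gives $\Theta(\phi)-\Theta(p)\le\int S(\phi-p)$, where
$$S=(\log\varrho+1-\varrho)+\tfrac12(\log\varrho^+-\log\varrho)+\lambda(\varrho-\varrho^+).$$
The range of $\varrho$ implies $|S|\le C/\lambda$ and $|S|\le C(s^2+|s^+-s|)$. Since $\phi\le\frac43w$, and $\Gamma\le\mathcal E$ by Lemma A.1, we get $\int S^2\phi\le C\mathcal E$.

Let $p$ be any translate of $G*\phi$. Using (5.1) and the identity $\phi-p=2\sqrt\phi(\sqrt\phi-\sqrt p)-(\sqrt\phi-\sqrt p)^2$, we obtain
$$\tfrac38\kappa\lambda\mathcal E\le C\sqrt{\mathcal E}\,H(p,\phi)+C\lambda^{-1}H^2(p,\phi).$$
One of the two terms on the right is at least half of the left side, and the claim follows. ∎

### 5.2. Proof of Proposition 2.1

We have $Z_{a+\mu}(x_1+\mu,\dots,x_n+\mu)=Z_a(x)$. The test is therefore translation invariant, and we take $\mu=0$. Write $D=D(\eta^2/100)$.

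*Pairwise statistics.* Fix $(h,h')$, and write $T=T_{h,h'}$ and $\Delta=\int T^2(g_{h'}+\phi_h)$. Then $\Delta\ge\eta^2$ and $\int Tg_{h'}=-\int T\phi_h=\Delta/2$. If a density $p$ satisfies $H(p,g_{h'})\le\eta/10$, then
$$\Big|\int T(p-g_{h'})\Big|\le2\sqrt\Delta\,\frac\eta{10}+\frac{\eta^2}{100}\le\frac\Delta4,\qquad \int T^2p\le\Big(\sqrt\Delta+\frac\eta{10}\Big)^2\le2\Delta .$$
By Bernstein's inequality, an $n$-sample from $p$ satisfies $\sum T(X_i)\ge n\Delta/8$ and $\sum T(X_i)^2\le3n\Delta$, except with probability at most $2e^{-n\Delta/500}\le2e^{-2b}$. On this event $U_{h,h'}\ge1/32$. Since $|U_{h,h'}|\le1$, this proves the first of the following bounds, and the second is symmetric:
$$\begin{aligned}\mathbb E_pe^{-bU_{h,h'}}&\le3e^{-b/32}&&\text{if }H(p,g_{h'})\le\eta/10,\\ \mathbb E_pe^{bU_{h,h'}}&\le3e^{-b/32}&&\text{if }H(p,\phi_h)\le\eta/10.\end{aligned}\tag{5.2}$$

*Expectation of $Z_0$.* Let $I$ be the open interval centred at $0$ with radius $h(\eta^2/100)$. Then $\pi_0(I)\ge e^{-D}$, and $H(g,g_t)\le H(\phi,\phi_t)\le\eta/10$ for $t\in I$. Let $\pi_I$ be $\pi_0$ conditioned on $I$. Restricting one of the two integrals to $I$ and applying Jensen's inequality gives
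$$e^{bZ_0}\le e^D\iint e^{bU_{h,h'}}\pi_I(dh)\pi_0(dh'),\qquad e^{-bZ_0}\le e^D\iint e^{-bU_{h,h'}}\pi_0(dh)\pi_I(dh').$$
By (5.2), both $\mathbb E_\phi e^{bZ_0}$ and $\mathbb E_ge^{-bZ_0}$ are at most $3e^{D-b/32}$. If $b\ge64(D+\log3)$, it follows that $z_0\le-1/64$ and $z_m\ge1/64$. As in the usual hybrid argument, the chosen index then satisfies
$$z_{j+1}-z_j\ge\frac1{32m}.\tag{5.3}$$

*Variance of $Z_0$.* A superscript $(i)$ means that $x_i$ is left out of the sums, with $\Lambda$ and $b$ unchanged. Let $Q=\Lambda+\sum_iT(x_i)^2$. The map $\Pi$ is $1$-Lipschitz, and $|\Pi(y)-\Pi(\gamma y)|\le1-\gamma$ for $\gamma\in[0,1]$. Therefore
$$|U^{(i)}-U|\le\frac{|T(x_i)|+T(x_i)^2}{Q}\le\frac{2|T(x_i)|}Q .$$
In particular, $|U^{(i)}-U|\le1/b$ and $\sum_i(U^{(i)}-U)^2\le4(Q-\Lambda)/Q^2\le1/\Lambda$.

Consider now any family $F_\omega$ whose increments $d_i(\omega)=F_\omega^{(i)}-F_\omega$ satisfy $|d_i|\le1/b$ and $\sum_id_i^2\le A$. Let $F=\pm b^{-1}\log\int e^{\pm bF_\omega}\pi_0(d\omega)$. Then
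$$F^{(i)}-F=\pm b^{-1}\log\int e^{\pm bd_i}\,d\tilde\pi,$$
where the probability measure $\tilde\pi\propto e^{\pm bF_\omega}\pi_0$ does not depend on $i$. This increment is bounded in absolute value by $1/b$ and by $2\int|d_i|\,d\tilde\pi$. Thus $\sum_i(F^{(i)}-F)^2\le4A$.

Applying this twice gives $\sum_i(Z_0^{(i)}-Z_0)^2\le16/\Lambda$. By the Efron–Stein inequality [4, Theorem 3.1], for any independent observations,
$$\operatorname{Var}Z_0\le\sum_i\mathbb E(Z_0^{(i)}-Z_0)^2\le16/\Lambda.\tag{5.4}$$

*Conclusion.* Under both $\phi$ and $f$, we have $\mathbb P(X_1\le x_{1/4})\le1/4$ and $\mathbb P(X_1\le x_{3/4})\ge3/8$. Chebyshev's inequality gives $\mathbb P(|\hat a|>W)\le C/n$. When $|\hat a|\le W$, the density of $\pi_{\hat a}$ with respect to $\pi_0$ lies in $[1/e,e]$, so $|Z_{\hat a}-Z_0|\le2/b$.

If moreover $b\ge256m$, then (5.3) and (5.4) bound each error of the test by $16(128m)^2/\Lambda+C/n$. Since $n\ge\Lambda/2$, all requirements are met when $\Lambda\ge C(\alpha,\beta)(m^2+D)$. ∎

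### 5.3. Proof of Theorem 3.1

Set $L=\log(RN)$. We prove the bound with $N(\sqrt L+\varepsilon L+\varepsilon^2N)$ on the right.

*The Gaussian example.* Take $\phi=\phi_G$. As $\tau$ goes from $0$ to $\infty$, $H^2(\phi,f)$ varies continuously from $0$ to a limit at least $\varepsilon$. Choose $\tau$ with $H^2(\phi,f)=1/N$. Then $N^\star\ge c(\alpha,\beta)N$.

We have $H(\phi,f)\ge\mathrm{TV}(\phi,f)\ge c\varepsilon\min(\tau,1)$. If $\varepsilon^2N$ exceeds an absolute constant, this forces $\tau^2\le C/(\varepsilon^2N)\le1$. As in [14], compare $f$ with $\phi_{\varepsilon\tau}$. The centred moments $m_k$ of the mixing law satisfy $|m_k|\le\varepsilon\tau^k$, so
$$H^2(f,\phi_{\varepsilon\tau})\le\int\frac{(f-\phi_{\varepsilon\tau})^2}{\phi_{\varepsilon\tau}}=\sum_{k\ge2}\frac{m_k^2}{k!}\le\varepsilon^2\tau^4\le\frac C{\varepsilon^2N^2}.$$
Hence $N^\star\ge c(\alpha,\beta)N(1+\varepsilon^2N)$ in all cases.

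This settles the theorem when $L$ is bounded by a constant depending on $(\alpha,\beta)$, or when $\varepsilon^2N\ge\max(\sqrt L,\varepsilon L)$. It remains to treat large $L$ in the following two cases:
$$\text{(I)}\quad\varepsilon^2L\le1\ \text{ and }\ \varepsilon^2N\le\sqrt L;\qquad\qquad\text{(II)}\quad\varepsilon^2L>1 .$$
Below, $o(1)$ refers to $L\to\infty$, uniformly in the other parameters.

*Construction.* Set $p=20/(\varepsilon N)\le1/8$. Let $q=\sqrt L/N$ in case (I) and $q=p$ in case (II). In both cases, $q\le p$ and $q\le20\sqrt L/N$. For a small constant $\gamma=\gamma(\alpha,\beta)\le1/8$, put
$$n=\lfloor\gamma L/q\rfloor,\qquad \sigma=\max(1/L,\ p/\sqrt R),\qquad h=q/\sqrt R .$$
The integer $n$ is of order $N\sqrt L$ in case (I) and $\varepsilon NL$ in case (II). It therefore suffices to obtain $N^\star>n$.

For large $L$, there is a prime $M\equiv1\pmod4$ in $[e^{L/4},2e^{L/4}]$. Let $\xi$ be the pattern (A.1), with period $P=Mh$. Our choices give
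$$e^{nq}/M\le e^{-L/8},\qquad nP^2/\sigma^2\le CL^{7/2}e^{-L/2}.\tag{5.5}$$
In particular, $P\le\sigma$ for large $L$.

Let $\ell(x)=e^{-|x|}/2$. Let $B$ be the convolution of three laws: the density $\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$, the uniform law on $[-P/2,P/2]$, and $(\delta_{x_0}+\delta_{-x_0})/2$, with $x_0$ large. Every translate of $B$ is $P$-flat in the sense of the Appendix. Define

- in case (I): $\quad\tau=4\sigma,\quad \psi=(1-p-q)\ell+pB,\quad g=\frac q3\sum_{j\in\mathbb Z}2^{-|j|}B_{j\tau}$;
- in case (II): $\quad\tau=h,\quad \psi=(1-q)\ell,\quad g=qB$.

Finally, let $\bar\phi=\psi+g$ and $\phi=\psi+g(1+\xi)$. Both are even densities.

*Regularity.* Since $\phi\ge\frac34\ell$, we have $W\le4$. Also $V(\phi)\le C(1+p/\sigma+q/h)\le C\sqrt R$. Hence $R(\phi)\le R$ if $R_0$ is large enough.

*Known mean.* In case (I), let $E=\{\xi=-1\}\cap\operatorname{supp}B_\tau$, which does not meet $\operatorname{supp}B$. In case (II), let $E=\{\xi=-1,\ \xi_h\ge0\}\cap\operatorname{supp}B_\tau$. In both cases $\phi\le\ell$ on $E$, so $\int_E\phi\to0$ as $x_0\to\infty$.

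By flatness and (A.2), $\int_E\phi_\tau\ge p/10$, so $\int_Ef\ge2/N$. For $x_0$ large enough,
$$H(\phi,f)\ge\Big(\int_Ef\Big)^{1/2}-\Big(\int_E\phi\Big)^{1/2}\ge N^{-1/2}.$$

*Unknown mean.* The functions $\psi$ and $g$ are mixtures of translates of $\ell$ and of the squared cosine density. The square roots of these two densities have derivatives with $L^2$ norm at most $C/\sigma$. The quantity $\omega$ of Lemma A.3 is thus at most $CP^2/\sigma^2$. By that lemma and (5.5), for $\mu$ uniform on $[0,P]$,
$$\mathrm{TV}\big(\mathbb E\,\phi_\mu^{\otimes n},\bar\phi^{\otimes n}\big)=o(1).$$

In case (II), $\tau\le P$ gives $nH^2(\bar\phi,K\bar\phi)\le n\omega=o(1)$. In case (I), we have $|g_\tau-g|\le g$, $\bar\phi\ge pB$ and $\bar\phi\ge qB_\tau/6$. Therefore
$$H^2(\bar\phi,K\bar\phi)\le\varepsilon^2\int\frac{(\bar\phi_\tau-\bar\phi)^2}{\bar\phi}\le3\varepsilon^2\Big((e^\tau-1)^2+p+\frac{6p^2}q+q\Big)\le C\varepsilon^2\Big(\sigma^2+\frac{p^2}q\Big).$$
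Here $n\varepsilon^2p^2/q\le400\gamma$, and $n\varepsilon^2\sigma^2\le1/L+400\sqrt L/(RN)=o(1)$.

By Lemma A.2, the sum of the errors of any test is at least $1-C\sqrt\gamma-o(1)$. This exceeds $\alpha+\beta$ for $\gamma$ small and $L$ large, so $N^\star>n$. ∎

### 5.4. Proof of Theorem 3.2

Write $\theta=\theta(\tau)$, $A=\{\phi_\tau>2\phi\}$ and $J=\int_A\phi_\tau^2/(\phi+\varepsilon\phi_\tau)$. Outside $A$, we have $(\sqrt\phi+\sqrt{\phi_\tau})^2\le6\phi$. Hence
$$\frac1N\le\varepsilon^2\int\frac{(\phi_\tau-\phi)^2}{\phi+\varepsilon\phi_\tau}\le\varepsilon^2(J+6\theta).\tag{5.6}$$
Recall that $K^m$ is convolution with the law of $\tau\,\mathrm{Bin}(m,\varepsilon)$. We bound $\eta_m$ from below in two ranges of $m$.

*Few contaminations.* Let $1\le m\le1/\varepsilon$ and $\lambda=m\varepsilon/4$. The binomial law gives mass at least $1/4$ to $0$ and at least $\lambda$ to $1$. Proposition 5.1 applies with $t=\tau$ and $\kappa=1/4$. On $A$,
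$$ws^4=\frac{(v-w)^4}{w(\sqrt v+\sqrt w)^4}\ge\frac{c\,\phi_\tau^2}{\phi+\lambda\phi_\tau}\ge\frac cm\,\frac{\phi_\tau^2}{\phi+\varepsilon\phi_\tau}.$$
With Lemma A.1, this gives $\mathcal E\ge\Gamma\ge c(J/m+\theta^2)$. Thus
$$\eta_m^2\ge c\,\varepsilon^2(mJ+m^2\theta^2)\qquad\text{for }1\le m\le1/\varepsilon.\tag{5.7}$$
Taking $m=1$ and using (5.6) proves (3.1).

*Many contaminations.* The binomial probabilities $p_i$ are unimodal and bounded by $C/\sqrt{m\varepsilon}$. A shift by an integer $k$ therefore moves this law by at most $Ck/\sqrt{m\varepsilon}$ in total variation. For a suitable absolute constant $c_1\le1$ and $1\le k\le c_1\sqrt{m\varepsilon}$, the weights $\nu_i=\min(p_i,p_{i+k})$ have total mass at least $1/2$. They also satisfy $\frac34\nu_i+\frac14\nu_{i-k}\le p_i$.

Apply Proposition 5.1 with $t=k\tau$, $\lambda=1/4$ and $\kappa=1/2$. By Lemma A.1,
$$\theta(k\tau)\le C\eta_m,\qquad 4\theta(k\tau)-\theta(2k\tau)\le C\eta_m^2 .$$
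Assume $c_1\sqrt{m\varepsilon}\ge1$, and let $2^l$ be the largest power of two not exceeding this number. Telescoping, as in the proof of Marchaud's inequality, gives
$$\theta=\sum_{i=0}^{l-1}\frac{4\theta(2^i\tau)-\theta(2^{i+1}\tau)}{4^{i+1}}+\frac{\theta(2^l\tau)}{4^l}\le C\eta_m^2+\frac{C\eta_m}{m\varepsilon}.$$
Since $0<\theta\le2$, we conclude that
$$\eta_m^2\ge c\,\theta\qquad\text{for }m=\big\lceil2/(c_1^2\varepsilon\sqrt\theta)\big\rceil.\tag{5.8}$$

*Choice of $m$.* By (5.6), one of the following two cases holds.

If $\varepsilon^2J\ge1/(2N)$, take $m=\lfloor\min(\sqrt D,1/\varepsilon)\rfloor$ and $\eta^2=cm/N$, as (5.7) allows. Proposition 2.1 gives
$$N^\star\le C(\alpha,\beta)N(m+D/m)\le C(\alpha,\beta)N(\sqrt D+\varepsilon D).$$

If $\varepsilon^2\theta\ge1/(12N)$, take $m$ as in (5.8) and $\eta^2=c\theta$. Proposition 2.1 gives
$$N^\star\le C(\alpha,\beta)\Big(\frac1{\varepsilon^2\theta^2}+\frac D\theta\Big)\le C(\alpha,\beta)(\varepsilon^2N^2+\varepsilon^2ND).$$

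In both cases $\eta^2\ge c/N$, with a constant that does not depend on $c_0$. Choosing $c_0$ small therefore ensures $D(\eta^2/100)\le D$, as used above. ∎

### 5.5. Proof of Theorem 4.1

*Construction.* For $j\ge1$, set $I_j=\{j\le|x|<j+1\}$, $a_j=e^{-j^3}$ and $n_j=\exp(e^j)$. Choose an even step function $g_j$ on a dyadic grid, vanishing outside $I_j$, such that
$$(1-2a_j)\phi_G\le g_j\le(1-a_j)\phi_G\quad\text{on }I_j .$$
Starting from $\phi^{(0)}=\phi_G$, define $\phi^{(j)}=\phi^{(j-1)}+g_j\xi^{(j)}$. Here $\xi^{(j)}$ is a pattern (A.1) whose period $P_j\le e^{-(j+1)^3}$ divides the mesh of the grid. Then $g_j$ is $P_j$-flat, and Lemma A.3 applies with $\psi=\phi^{(j-1)}-g_j\ge0$.

The functions $\psi$ and $g_j$ do not depend on the new pattern. We can therefore take $P_j$ small, and then the prime $M_j$ large, so that
$$\mathrm{TV}\Big(\mathbb E\,(\phi^{(j)}_{\mu_j})^{\otimes n},\ (\phi^{(j-1)})^{\otimes n}\Big)\le2^{-j}\qquad\text{for all }n\le n_j,\tag{5.9}$$
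where $\mu_j$ is uniform on $[0,P_j]$.

Let $\phi=\lim_j\phi^{(j)}$. It is even, equals $\phi_G$ on $[-1,1]$, and satisfies $a_j\phi_G\le\phi\le2\phi_G$ on $I_j$. It is $C^\infty$ because $\xi^{(j)}$ vanishes near the jumps of $g_j$. The function $g_j\xi^{(j)}$ integrates to zero over each cell $[kP_j,(k+1)P_j]$. Hence $\phi$ is a density, and $|\Phi(x)-\Phi_G(x)|\le P_j\le e^{-|x|^3}$ on $I_j$.

*Proof of 1.* Take $\mu=0$. Let $E_n$ be the union of the sets $I_j\cap\{\xi^{(j)}=-1\}$ over $j\ge(2\log n)^{1/3}$. Reject if some observation falls in $E_n$. Since $\phi\le2n^{-2}\phi_G$ on $E_n$, the first kind error is at most $2/n$.

For large $n$, the interval $[\tau-1,\tau+1]$ contains an interval $[j,j+1)$ with $j\ge(2\log n)^{1/3}$. By (A.2), $\int_{E_n}f\ge\varepsilon\phi_G(1)/5$. Since $n\varepsilon\to\infty$, the power tends to $1$.

*Proof of 2.* Let $J=\lceil\log\log n\rceil$ and $\bar\phi=\phi^{(J)}$. Choose $J'>J$ with $n\|\phi-\phi^{(J')}\|_1\le2^{-J}$, and let $\mu=\sum_{J<j\le J'}\mu_j$, with independent terms. A common random translation does not increase total variation. Thus (5.9) and the triangle inequality give
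$$\mathrm{TV}\big(\mathbb E\,\phi_\mu^{\otimes n},\bar\phi^{\otimes n}\big)\le2^{1-J}\to0 .$$

By Lemma A.2, it remains to show that $nH^2(\bar\phi,K\bar\phi)\to0$. We have $a_J\phi_G\le\bar\phi\le2\phi_G$, with $a_J=n^{-o(1)}$. Write $\bar\Phi_G=1-\Phi_G$. Splitting the integral at $x_n=\sqrt{2\log n}$, we get
$$\begin{aligned}H^2(\bar\phi,K\bar\phi)&\le\varepsilon^2+\int\min\big(\varepsilon^2\bar\phi_\tau^2/\bar\phi,\ \varepsilon\bar\phi_\tau\big)\\&\le\varepsilon^2+n^{o(1)}\Big[\varepsilon^2e^{\tau^2}\Phi_G(x_n-2\tau)+\varepsilon\bar\Phi_G(x_n-\tau)\Big].\end{aligned}$$
Put $e_0=1-\delta-(1-\sqrt r)^2$. After multiplication by $n$, the second term in brackets is at most $n^{e_0}$. The first is at most $n^{1-2\delta+2r}$ if $r\le1/4$, and at most $n^{2e_0}$ if $r>1/4$. Each of these exponents is negative, in its range, when $r<r^*(\delta)$. Finally, $n\varepsilon^2\to0$.

*Proof of 3.* We choose the order statistics as in [14, Section 6.6]. Since $r>r^*(\delta)$, there is $\Delta\in(r,1)$ with
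$$\delta+(\sqrt\Delta-\sqrt r)^2<(1+\Delta)/2.\tag{5.10}$$
One can take $\Delta=4r$ if $r<1/4$, and $\Delta$ close to $1$ otherwise. Let $k\asymp n^{1-\Delta}$ be a power of two, and set $d=\sqrt k\log n$. Define $y_\pm$ by $n\bar\Phi_G(y_\pm)=k\mp d$, and let $y=2y_+-y_-$.

These three points are equivalent to $\sqrt{2\Delta\log n}$. Convexity of $\bar\Phi_G$ on $\mathbb R_+$ gives $n\bar\Phi_G(y)\ge k-3d$. At the points $y_\pm$, $y$ and $y-\tau$, the functions $\Phi$ and $\Phi_G$ differ by $o(1/n)$.

By invariance, take $\mu=0$. Under $\phi$, Chebyshev's inequality shows that $X_{(n-k+1)}\le y_+$ and $X_{(k)}\ge-y_+$, except with probability $O(\log^{-2}n)=o(\alpha_n)$. Hence $q_{\alpha_n,k}\le2y_+$ for large $n$.

Under $f$, we use $\varepsilon k\le\sqrt k$. The expected number of observations below $-y_-$ is at least $k+d/2$. By (5.10), the expected number above $y$ is at least
$$k-4d+n^{1-\delta-(\sqrt\Delta-\sqrt r)^2+o(1)}\ge k+d .$$
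Both counts are binomial, so both are at least $k$ with probability tending to $1$. In that case $X_{(n-k+1)}-X_{(k)}>y+y_-=2y_+$, and $\Psi_\alpha$ rejects. ∎

## Appendix: Lemmas for the upper and lower bounds

The first lemma uses the notation of Section 5.1. Its main inequality is a discrete form of $\int\phi\,((\log\phi)')^4\le9\int\phi\,((\log\phi)'')^2$. Estimates of this kind are classical in the study of Fisher information along the heat flow, which goes back to McKean [16].

**Lemma A.1.** *For $\lambda\in(0,1/4]$, we have $c\,\theta(t)^2\le\Gamma\le\mathcal E$. For $\lambda=1/4$, we also have $4\theta(t)-\theta(2t)\le C\mathcal E$.*

*Proof.* Since $v-w=(\frac12-\lambda)(\phi_t-\phi)$, we have $ws^2=(\sqrt v-\sqrt w)^2\ge c(\sqrt{\phi_t}-\sqrt\phi)^2$. Jensen's inequality gives $\Gamma\ge(\int ws^2)^2\ge c\,\theta(t)^2$.

Let $F(s)=s^3/(s+2)$. Since $v-w=ws(s+2)$,
$$\Gamma=\int(v-w)F(s)=\big(\tfrac12-\lambda\big)\int\phi\,\big(F(s^+)-F(s)\big).$$
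The derivative
$$F'(s)=\frac{2s^2(s+3)}{(s+2)^2}=2s-2+\frac8{(s+2)^2}$$
is nonnegative and convex on $(-1,\infty)$. Thus $|F(s^+)-F(s)|\le|s^+-s|\,(F'(s)+F'(s^+))/2$, and the Cauchy–Schwarz inequality gives
$$\Gamma\le\tfrac12\sqrt{\mathcal E}\Big(\int vF'(s)^2\Big)^{1/2}.$$
Now $v=w(s+1)^2$ and $(s+1)(s+3)\le(s+2)^2$, so $vF'(s)^2\le4ws^4$. Hence $\Gamma\le\sqrt{\mathcal E\Gamma}$. As $s$ is bounded, $\Gamma$ is finite, and $\Gamma\le\mathcal E$.

Let $\lambda=1/4$, $u=\sqrt\phi$ and $z=u_t-u$. Then $\phi=w(2-\varrho)$ and $\phi_t=w(3\varrho-2)$. Uniformly over the bounded range of $s$,
$$u=\sqrt w\,(1-s+O(s^2)),\qquad u_t=\sqrt w\,(1+3s+O(s^2)).$$
Both $z-4us$ and $z-4u_ts$ are therefore $O(\sqrt w\,s^2)$. Evaluating the second at $x+t$ and subtracting gives $\|z-z^+\|_2\le4\sqrt{\mathcal E}+C\sqrt\Gamma$. By the parallelogram identity, $\|z-z^+\|_2^2=4\theta(t)-\theta(2t)$. ∎

**Lemma A.2.** *For any random variable $\mu$ and any density $\bar\phi$, the sum of the two maximal errors of a test in (1.1) is at least*
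$$1-2\,\mathrm{TV}\big(\mathbb E\,\phi_\mu^{\otimes n},\bar\phi^{\otimes n}\big)-\sqrt n\,H(\bar\phi,K\bar\phi).$$

*Proof.* The sum is at least $1-\mathrm{TV}(\mathbb E\,\phi_\mu^{\otimes n},\mathbb E\,f_\mu^{\otimes n})$. Contaminating each observation independently maps $\mathbb E\,\phi_\mu^{\otimes n}$ to $\mathbb E\,f_\mu^{\otimes n}$ and $\bar\phi^{\otimes n}$ to $(K\bar\phi)^{\otimes n}$. This operation does not increase total variation, so the triangle inequality gives the claim. ∎

We now define the pattern used in the lower bounds. Fix an even $C^\infty$ function $\zeta$ with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $[-1/3,1/3]$. Let $M\equiv1\pmod4$ be prime, and let $\chi$ be the Legendre symbol modulo $M$. It is classical that $\chi$ is even, that it sums to zero over a period, and that
$$A(d):=\sum_{k\bmod M}\chi(k)\chi(k-d)=-1\qquad\text{for }d\not\equiv0\pmod M.$$
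For $h>0$, set
$$\xi(x)=\sum_{k\in\mathbb Z}\chi(k)\,\zeta(x/h-k).\tag{A.1}$$
This function is even and smooth, has period $P=Mh$ and mean zero, and vanishes near $P\mathbb Z$. It satisfies $|\xi|\le1$ and $|\xi'|\le C/h$.

There are $(M-1)/2$ residues with $\chi(k)=-1$. Also $\sum_k(1-\chi(k))(1+\chi(k-1))=M+1$, so at least $(M-3)/4$ of them satisfy $\chi(k-1)\ge0$. Hence, within one period,
$$\operatorname{Leb}\{\xi=-1\}\ge P/5,\qquad \operatorname{Leb}\{\xi=-1,\ \xi_h\ge0\}\ge P/10\quad\text{if }M\ge17,\tag{A.2}$$
where the restriction on $M$ concerns only the second bound.

Call an integrable function $g\ge0$ *$P$-flat* if $\sum_kg(\cdot+kP)$ is almost everywhere constant. The integral of a bounded $P$-periodic function against such a $g$ equals its mean times $\int g$.

**Lemma A.3.** *Let $\bar\phi=\psi+g$ be a density, where $\psi\ge0$ and $g$ is $P$-flat with mass $q$. Then $\phi=\psi+g(1+\xi)$ is a density. If $\mu$ is uniform on $[0,P]$, then*
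$$\mathrm{TV}\big(\mathbb E\,\phi_\mu^{\otimes n},\bar\phi^{\otimes n}\big)\le\sqrt{n\omega}+\sqrt{e^{nq}/M},\qquad \omega=\sup_{0\le t\le P}\big[H^2(\psi,\psi_t)+2H^2(g,g_t)\big].$$

*Proof.* By flatness, $\tilde\phi^{\mu}=\psi+g(1+\xi_\mu)$ is a density for every $\mu$. Subadditivity gives $H^2(\phi_\mu,\tilde\phi^\mu)\le\omega$. Replacing $\phi_\mu$ by $\tilde\phi^\mu$ thus costs at most $\sqrt{n\omega}$.

To compare $\mathbb E(\tilde\phi^\mu)^{\otimes n}$ with $\bar\phi^{\otimes n}$, reveal which of the two summands produced each observation. This can only increase total variation. The second moment of the resulting likelihood ratio is $\mathbb E(1+q\rho(\mu-\mu'))^n$, where $\mu'$ is an independent copy of $\mu$ and
$$\rho(y)=\frac1P\int_0^P\xi\,\xi_y=\frac1M\sum_{d\in\mathbb Z}A(d)\,(\zeta*\zeta)(y/h-d).$$
We have $|\rho|\le1$, and $\rho(y)\le0$ unless $y$ is within $h$ of $P\mathbb Z$. For $y=\mu-\mu'$, this exception has probability $2/M$. The $\chi^2$ divergence is therefore at most $2e^{nq}/M$, and total variation is at most half its square root. ∎
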